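\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,url}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Depth of Nested Reinforcement Paradoxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An election demonstrates a reinforcement paradox if its ballots can be divided into districts all won by the same losing candidate. The paradox is nested if every district demonstrates a paradox of its own. With $n$ voters this can continue for at most $\log_2 n$ levels. We show that, for a broad class of voting methods, a paradox which occurs at all typically continues for order $\log n$ levels. We fix $m\ge3$ candidates, use complete ballots, and consider the neutral methods which are decided by finitely many linear comparisons that are unaffected by adding one ballot of each type. For every such method the statement holds with probability tending to one under impartial culture, with boundedly many districts in each division. Hence Young's characterization of scoring rules holds in this class, apart from ties, when consistency is weakened to any bound on the depth of nesting. For instant runoff voting, two-way divisions suffice and the election need not be close: for generic ballot proportions the depth is either $0$ or $\log_2 n-O(1)$. For three candidates we determine the generic proportions at which the instant runoff winner of every level can be prescribed freely. They fill $5/192$ of the ballot simplex.
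\end{abstract}

\maketitle

\section{Introduction}

Under instant runoff voting (IRV), a candidate can win in every district and lose when the districts are counted together. This is the \emph{reinforcement paradox}. By the work of Smith \cite{S73} and Young \cite{Y75}, positional scoring rules are essentially the only anonymous and neutral methods which avoid it. McCune and Wilson \cite{MW25} recently determined which three-candidate IRV elections can be partitioned so as to produce the paradox. They also found an election in which both districts can be partitioned paradoxically a second time. In this article we ask how far such nesting goes. Can one candidate win a country, another win all of its states, a third win all of its counties, and so on? Is there a reasonable method which is inconsistent, but only for a few levels?

One might expect each additional level to be a further restriction on the election, so that deep paradoxes are much rarer than shallow ones. We prove that the additional levels are typically free. Our results concern a fixed number $m\geq 3$ of candidates, complete ballots, and what we call \emph{regular} methods. These are the neutral methods decided by finitely many linear comparisons, none of which is affected by adding one ballot of each type. They include IRV and many familiar Condorcet methods.

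\begin{enumerate}
\item For every regular method, with probability tending to one under the impartial culture (IC) model, an election with $n$ voters has either no paradox or one nested to depth of order $\log n$. Each division uses a bounded number of districts. The second case has positive limiting probability unless the method is a scoring rule apart from ties, and probability at least $1/2$ if the method is Condorcet consistent (Theorem \ref{thm:close}).
\item If a regular method does not guarantee its winner at least an average score under some nonconstant scoring rule, then the same alternative holds for two-way divisions and for all generic ballot proportions (Theorem \ref{thm:global}).
\item Under IRV, for generic ballot proportions, the two-way depth is either $0$ or within an additive constant of the trivial maximum $\log_2 n$ (Theorem \ref{thm:irv}).
\item For three-candidate IRV and generic proportions, the winner of every level can be prescribed freely if and only if both losers can produce a paradox and one further linear inequality holds (Theorem \ref{thm:three}).
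\end{enumerate}

This work touches three lines of research. The first is axiomatic. Young \cite{Y75} proved his characterization by separating convex winning regions with symmetric hyperplanes, and we borrow this idea. Saari \cite{S90} develops the geometry of consistency further. Young and Levenglick \cite{YL78} showed that Condorcet methods violate consistency, and Brandt et al. \cite{BDP25} found the number of voters needed with three candidates. Our regular methods form a subclass of the generalized scoring rules \cite{XC09}, also known as hyperplane rules \cite{MPR13}.

The second line measures how often the paradox occurs. Courtin et al. \cite{CMMS10} and Plassmann and Tideman \cite{PT14} merge independently generated elections. McCune and Wilson \cite{MW25} ask whether a given election has a paradoxical partition, and we follow their approach. Flanigan et al. \cite{FHP22} allow any number of districts and show for several methods that the paradox survives small amounts of noise. Apart from the two-level example in \cite{MW25}, all of the work on the paradox that we know of concerns a single level.

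The third line constructs elections with prescribed patterns of outcomes. Saari \cite{S89} showed that the plurality rankings of different subsets of the candidates can be chosen independently, a fact we reprove and use in Section \ref{sec:irv}. Tomlinson et al. \cite{TUK22} prescribe the IRV winner at different ballot lengths. In statistics, Pearl \cite{P14} describes a model in which Simpson's paradox reverses an association repeatedly. In these constructions the data are designed to fit the pattern. Here the election is given, and only the districts are chosen.

Section \ref{sec:prelim} contains definitions and an example. Sections \ref{sec:close}--\ref{sec:three} prove the four results in order. Section \ref{sec:discussion} discusses the assumptions, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Fix $m\ge3$ candidates. An \emph{election} $\B$ is a nonzero vector of nonnegative integers in $\R^{m!}$, recording how many voters cast each complete ranking. A partition of the ballots into districts is an expression of $\B$ as a sum of elections. We write $\one$ for the election with one ballot of each type and $|\cdot|$ for the Euclidean norm. A vector is \emph{positive} if all of its entries are. Rounding a vector to an integer vector moves it by at most $e_0=\sqrt{m!}$.

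A voting method $f$ assigns a nonempty set of candidates to each election, and $a$ \emph{wins} $\B$ if $f(\B)=\{a\}$. The method is \emph{neutral} if it commutes with permutations of the candidates. The \emph{chambers} of a finite set of hyperplanes are the connected components of the complement of their union.

\begin{definition}\label{def:regular}
A method $f$ is \emph{regular} if it is neutral and there is a finite set $\Hy$ of hyperplanes in $\R^{m!}$, each containing $0$ and $\one$, such that:
\begin{enumerate}
\item[(i)] all elections in a chamber are won by one candidate, the \emph{label} of the chamber;
\item[(ii)] every member of $f(\B)$ is the label of a chamber whose closure contains $\B$.
\end{enumerate}
\end{definition}

Condition (ii) only restricts the treatment of ties. With ties treated in this way, the nonconstant scoring rules, IRV, plurality with runoff, minimax, ranked pairs, and the methods of Baldwin, Black, Kemeny and Nanson are regular. Enlarging $\Hy$ preserves (i) and (ii), so we assume that $\Hy$ is invariant under permutations of the candidates. Each chamber is an open convex cone invariant under adding multiples of $\one$, and so contains positive elections.

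\begin{definition}
Let $2\le k\le\infty$. The \emph{depth} $d_k(\B)\ge 0$ is defined recursively. We have $d_k(\B)\ge L+1$ if $\B$ can be partitioned into at most $k$ districts, each of depth at least $L$, all won by the same candidate $b\notin f(\B)$.
\end{definition}

Thus $d_2(\B)\ge1$ is the reinforcement paradox as defined in \cite{MW25}, and the nested example given there has $d_2(\B)\ge2$. A paradox needs at least two districts, so an election with $n$ voters satisfies
\[
d_2(\B)\le d_k(\B)\le d_\infty(\B)\le\log_2 n .
\]
The definition of depth allows different winners in different branches of the hierarchy. For IRV we also study a more demanding notion.

\begin{definition}
An election \emph{realizes} the word $b_1b_2\cdots b_L$ in the candidates if it can be divided in two, each part divided in two, and so on $L$ times, so that $b_t$ wins all $2^t$ districts of level $t$.
\end{definition}

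\begin{example}
Table \ref{tab:example} shows a $50$-voter IRV election which is won by $A$ and realizes the word $BC$. Candidate $B$ wins both $\B_1$ and $\B_2$, while $C$ wins all four of their subdistricts.
\end{example}

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc|c|c}
 & $ABC$ & $ACB$ & $BCA$ & $CAB$ & $CBA$ & Eliminated & Winner\\
\hline
$\B$ & 12&5&17&10&6 & $C$ & $A$, 27--23\\
\hline
$\B_1$ & 8&3&10&3&6 & $C$ & $B$, 16--14\\
$\B_2$ & 4&2&7&7&0 & $A$ & $B$, 11--9\\
\hline
$\B_{11}$ & 0&3&6&3&1 & $A$ & $C$, 7--6\\
$\B_{12}$ & 8&0&4&0&5 & $B$ & $C$, 9--8\\
$\B_{21}$ & 0&2&5&4&0 & $A$ & $C$, 6--5\\
$\B_{22}$ & 4&0&2&3&0 & $B$ & $C$, 5--4\\
\end{tabular}
\caption{An IRV election with a different winner at each level.}
\label{tab:example}
\end{table}

We consider large electorates in two ways. Under the IC model, $n$ voters choose rankings independently and uniformly, which produces close elections. Alternatively, we fix a \emph{profile} $x$, meaning a nonnegative vector whose entries sum to $1$, and take any elections $\B_n$ with $n$ voters such that $\B_n/n\to x$. A statement holds for \emph{generic} $x$ if it holds for all positive profiles outside a finite union of hyperplanes through $0$ which depends only on $f$.

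\section{Nested Paradoxes in Close Elections}\label{sec:close}

\begin{theorem}\label{thm:close}
For every regular method $f$ there are $k<\infty$ and $c>0$ such that an IC election $\B$ with $n$ voters satisfies
\[
\Pr\big[\,d_\infty(\B)\ge1\ \text{ and }\ d_k(\B)<c\log n\,\big]\longrightarrow0\qquad(n\to\infty).
\]
Moreover, $\Pr[d_k(\B)\ge c\log n]$ converges. Its limit is positive unless $f$ agrees with a positional scoring rule outside finitely many hyperplanes. The limit is at least $1/2$ if $f$ is Condorcet consistent.
\end{theorem}

As in \cite{Y75}, the points awarded by a scoring rule need not decrease down the ballot. Consistency implies that every election has depth $0$. For regular methods, any other bound on the depth leads to the same characterization.

\begin{corollary}\label{cor:young}
If $f$ is regular and $d_\infty$ is bounded over all elections, then $f$ agrees with a positional scoring rule outside finitely many hyperplanes.
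\end{corollary}

Let $V$ be the orthogonal complement of $\one$. In this section we identify each chamber with its intersection with $V$. Let $K_a\subseteq V$ be the sum of the closures of the chambers labeled $a$. This is a polyhedral cone with nonempty interior, and it does not change if $\Hy$ is enlarged. We add to $\Hy$ the hyperplanes determined by the facets of these cones. Each chamber is then either contained in $K_b$ or disjoint from it. Call a chamber \emph{paradoxical} if it lies in $K_b$ for some $b$ other than its label.

The main step is to show that the paradoxical chambers alone generate the cones $K_a$. Informally, whatever a candidate can achieve by winning all districts can be achieved with districts which are paradoxical themselves.

\begin{proposition}\label{prop:self}
Exactly one of the following holds for a regular method $f$.
\begin{enumerate}
\item[(a)] No chamber is paradoxical, and $f$ agrees with a scoring rule on all chambers.
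\item[(b)] For every $a$, the cone $K_a$ is the sum of the closures of the paradoxical chambers labeled $a$.
\end{enumerate}
\end{proposition}

We normalize scoring vectors $s\in\R^m$ to have sum zero, and write $s_a(v)$ for the total score of $a$ at $v$. Then $s_a(\one)=0$ and $\sum_a s_a=0$. We use two standard facts. First, a linear functional on $V$ which is invariant under the permutations fixing $a$ has the form $s_a$. This is because the orbit of a ranking under these permutations is determined by the position of $a$. Second, the symmetric group acts irreducibly on the sum-zero vectors of $\R^m$. Hence on any invariant subspace of $V$, the map $v\mapsto(s_a(v))_a$ is either zero or onto the sum-zero vectors.

For $s\ne0$, put
\[
P_a=\{v\in V: s_a(v)\ge s_b(v)\text{ for all }b\},\qquad \Sigma=\bigcup_{a\ne b}(P_a\cap P_b).
\]
Thus $\Sigma$ is the set on which the scoring rule has a tie for first place.

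\begin{lemma}\label{lem:ties}
Let $L_a\subseteq\{v\in V:s_a(v)\ge0\}$ be closed convex cones such that $\pi L_a=L_{\pi a}$ for every permutation $\pi$. If these cones cover $\Sigma$, then $L_a\supseteq P_a$ for every $a$.
\end{lemma}

\begin{proof}
Let $N\subseteq\Sigma$ be the subspace on which all $s_a$ vanish. We first show that $L_a+N=L_a$. It suffices to show that every linear functional $\phi$ which is nonnegative on $L_a$ vanishes on $N$.

The sum of the images of $\phi$ under the permutations fixing $a$ is $t_a$ for some scoring vector $t$. By symmetry, $t_b\ge0$ on $L_b$ for every $b$. Suppose that $t_a$ does not vanish on $N$. Choose $b\ne a$ and $v\in V$ with $s_a(v)=s_b(v)>0$ and all other $s$-scores negative. By adding a vector of $N$ we can give $v$ any $t$-scores which sum to zero. Since $m\ge3$, we can arrange that $t_a(v)<0$ and $t_b(v)<0$. Then $v\in\Sigma$ lies in none of the cones, a contradiction.

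So the images of $\phi$ sum to zero on $N$. Each is nonnegative on $L_a$, and therefore $\phi=0$ on $L_a\cap N$. The finitely many sets $L_b\cap N$ cover $N$, so one of them spans $N$, and by symmetry all do. Hence $\phi=0$ on $N$.

Membership in $L_a$ therefore depends only on the $s$-scores. For each candidate $d$, choose $w_d\in V$ at which $d$ scores $-(m-1)$ and everyone else scores $1$. Then $w_d\in\Sigma\setminus L_d$, so $w_d\in L_a$ for some $a\neq d$, and by symmetry for all $a\ne d$. Finally, any $v\in P_a$ has the same scores as
\[
\frac1m\sum_{d\ne a}\big(s_a(v)-s_d(v)\big)\,w_d\in L_a. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:self}]
If $K_a=V$ for one candidate, and hence for all, then every chamber is paradoxical and (b) holds. Otherwise some nonzero functional is nonnegative on $K_a$, and so is positive on its interior. Averaging over the permutations fixing $a$ gives a scoring vector $s\ne0$ with
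\begin{equation}\label{eq:average}
K_a\subseteq\{s_a\ge0\}\quad\text{for all }a.
\end{equation}
The cones $K_a$ cover $V$, so Lemma \ref{lem:ties} gives $K_a\supseteq P_a$. If equality holds, then every chamber labeled $a$ lies in the interior of $P_a$, which is case (a).

Suppose that $K_a\ne P_a$. By symmetry, for every $b\ne a$ there is $y\in K_a$ with $s_b(y)>s_a(y)$. Let $v$ be a point at which $a$ and $b$ tie and have higher scores than all other candidates. For small $\epsilon>0$ the point $v-\epsilon y$ is interior to $P_a$, so $v$ is interior to $K_a$. In the same way $v$ is interior to $K_b$. Every chamber with $v$ in its closure therefore lies in $K_a\cap K_b$, and is paradoxical whatever its label. Such points $v$ are dense in $\Sigma$, so the closures of the paradoxical chambers cover $\Sigma$.

Let $L_a\subseteq K_a$ be the sum of the closures of the paradoxical chambers labeled $a$. A second application of Lemma \ref{lem:ties} gives $L_a\supseteq P_a$. A chamber labeled $a$ which is not contained in $P_a$ meets $P_b\subseteq K_b$ for some $b\ne a$, and so is paradoxical. Thus every chamber labeled $a$ lies in $L_a$, and $L_a=K_a$.
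\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:close}]
For $x\in\R^{m!}$, write $x=h(x)\one+x^\circ$ with $x^\circ\in V$. Let $g(x)\le|x^\circ|$ be the distance from $x$ to the nearest hyperplane of $\Hy$. Let $k$ be the number of chambers. We claim that for a sufficiently large constant $\Lambda$, every integer vector $\B$ in a paradoxical chamber with
\begin{equation}\label{eq:room}
g(\B)\ge\Lambda^{L+1}\quad\text{and}\quad h(\B)\ge\Lambda^{L+1}|\B^\circ|
\end{equation}
is an election with $d_k(\B)\ge L$.

Such a vector is positive, which settles the case $L=0$. Let $L\ge1$, and suppose that $\B^\circ\in K_b$, where $b$ does not win $\B$. Let $Q_1,\dots,Q_j$ be the paradoxical chambers labeled $b$. Fix points $q_i\in Q_i$, independently of $\B$, with $\sum|q_i|\le1/2$. The vector $u=\B^\circ-g(\B)\sum q_i$ lies in the same chamber as $\B^\circ$, and hence in $K_b$. By Proposition \ref{prop:self}, $u=\sum u_i$ with $u_i\in\overline{Q_i}$. We may take $|u_i|=O(|u|)$, because by Carath\'eodory's theorem $u$ is a nonnegative combination of a linearly independent subset of the finitely many generators of these cones. Put
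\[
x_i=\frac{h(\B)}{j}\one+u_i+g(\B)q_i .
\]
These vectors sum to $\B$. Each $x_i$ lies in the chamber $Q_i$, with $g(x_i)\ge g(\B)g(q_i)$ and $|x_i^\circ|=O(|\B^\circ|)$.

Round the $x_i$ to integer vectors $\B_i$ with the same sum, moving each by at most $ke_0$. If $\Lambda$ is large, then $\B_i$ remains in $Q_i$. Moreover, in passing from $\B$ to $\B_i$, the quantities $g(\B)$ and $h(\B)/|\B^\circ|$ shrink by at most a constant factor independent of $\Lambda$. We take $\Lambda$ larger than this factor. Each $\B_i$ then satisfies \eqref{eq:room} with $L-1$ in place of $L$, and is won by $b$. The claim follows by induction.

Under IC, $\B^\circ/\sqrt n$ converges in distribution to a centered nondegenerate Gaussian vector in $V$. With probability tending to one, $g(\B)\ge n^{1/3}$ and $|\B^\circ|\le n^{2/3}$, so \eqref{eq:room} holds for some $L\ge c\log n$. Assume that this happens. If $d_\infty(\B)\ge1$, then the chamber of $\B$ is paradoxical by Definition \ref{def:regular}(ii). If the chamber is paradoxical, then $d_k(\B)\ge c\log n$ by the claim. This proves the first assertion. It also shows that $\Pr[d_k(\B)\ge c\log n]$ tends to the Gaussian measure of the paradoxical chambers, which is positive in case (b) of Proposition \ref{prop:self}.

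Finally, let $f$ be Condorcet consistent. If $K_a=V$, the limit is $1$. Otherwise \eqref{eq:average} holds. The pairwise margins $M_{ab}=-M_{ba}$ can be prescribed freely on $V$ \cite{M53}, and $K_a$ contains every vector with $M_{ab}\ge0$ for all $b$. By Farkas' lemma and symmetry we may take $s_a=\sum_bM_{ab}$, the normalized Borda score. Given $v$ with $s_a(v)>0$, the margins
\[
M_{ab}=\frac{s_a(v)}{m-1},\qquad M_{bd}=\frac{s_b(v)-s_d(v)}{m-1}\qquad(b,d\ne a)
\]
produce the same Borda scores as $v$ and make $a$ the Condorcet winner. Since $K_a\supseteq P_a$ contains all vectors with zero scores, $v\in K_a$. So a chamber is paradoxical if it contains a vector with two positive Borda scores. As $m\ge3$, for almost every $v$ at least one of $v$ and $-v$ has this property. The limit is therefore at least $1/2$.
\end{proof}

\section{Two-Way Partitions of Elections That Need Not Be Close}\label{sec:global}

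We say that $f$ has a \emph{score guarantee} if there is a nonconstant scoring rule under which, in every election $\B$, every member of $f(\B)$ has at least the average score.

\begin{theorem}\label{thm:global}
Let $f$ be a regular method with no score guarantee. There is $c>0$ such that, whenever $\B_n/n\to x$ with $x$ generic, either $d_2(\B_n)=0$ for all large $n$, or $d_2(\B_n)\ge c\log n$ for all large $n$.
\end{theorem}

The end of the preceding proof shows that the only possible score guarantee for a Condorcet method comes from the Borda count. So the theorem applies, for example, to minimax with $m\ge4$, which can elect a Condorcet loser.

The proof begins by moving both districts close to a tie. The winner of such a district can be changed by splitting off a small subdistrict, as in an example of \cite{MW25}. We arrange for both pieces to be close to a tie again. A \emph{wall point} is a positive vector lying on exactly one hyperplane of $\Hy$, such that the chambers on its two sides have different labels. It is a \emph{$b$-wall point} if one of these labels is $b$.

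\begin{lemma}\label{lem:first}
Let $f$ be regular, let $\B_n/n\to x$ with $x$ generic, and suppose that $d_2(\B_n)\ge1$ for infinitely many $n$. Then $x=y+z$ for two $b$-wall points $y,z$, where $b$ is not the label at $x$. Moreover, if $e_0<\delta_n=o(n)$, then for large $n$ there is a partition
\[
\B_n=\B'+\B'',\qquad \B'=ny+o(n),\quad \B''=nz+o(n),
\]
in which $b$ wins both districts. The distances of the districts from the hyperplanes through $y$ and $z$, respectively, are within $e_0$ of $\delta_n$.
\end{lemma}

\begin{proof}
For a chamber $Q$, let $Q_+$ be its set of positive vectors. By genericity, $x$ lies in a chamber, and $x$ is not on the boundary of any of the finitely many polyhedral cones $\overline{Q_+}+\overline{Q'_+}$. By Definition \ref{def:regular}(ii), $x$ lies in such a cone with $Q$ and $Q'$ both labeled by a candidate $b$ other than the label at $x$. The interior of this cone is $Q_++Q'_+$, so $x=y_0+z_0$ with $y_0\in Q_+$ and $z_0\in Q'_+$.

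Perturb $y_0$ and $z_0$, keeping their sum, so that no nonzero point of the plane they span lies on two hyperplanes of $\Hy$. The segments from $y_0$ to $x$ and from $z_0$ to $x$ then contain $b$-wall points $y$ and $z$. After rescaling these, $x=y+z$. Their hyperplanes are distinct, since $x$ lies on neither.

Let $\ell_y,\ell_z$ be the unit normals at $y,z$ pointing to the side labeled $b$. They are linearly independent, so the equations $\langle\ell_y,w\rangle=\langle\ell_z,\B_n-w\rangle=\delta_n$ have a solution $w=ny+o(n)$. Round $w$ to obtain $\B'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
We have $K_a=V$ for all $a$, since otherwise \eqref{eq:average} would be a score guarantee. Thus every label occurs on both sides of every hyperplane of $\Hy$. A generic segment from a positive point labeled $b$ to one with another label contains a $b$-wall point. So for each unit normal $\ell$ to a hyperplane of $\Hy$ and each candidate $b$, we can fix a $b$-wall point $p(\ell,b)$ with $\langle\ell,p(\ell,b)\rangle=1$.

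Let $R$ be the largest norm of these finitely many points. Choose $\rho>0$ so that the ball of radius $\rho$ about each of them consists of positive vectors and meets only one hyperplane. Put $\Theta=4R+2$, and let $\Lambda$ be a sufficiently large constant. Call an integer vector $\B$ \emph{$L$-ready} if:
\begin{itemize}
\item the ball of radius $\Theta\Lambda^{L+1}$ about $\B$ consists of positive vectors and meets exactly one hyperplane $H\in\Hy$, with different labels on its two sides; and
\item the distance from $\B$ to $H$ is within $e_0$ of $\Lambda^{L+1}$.
\end{itemize}

We show by induction that an $L$-ready $\B$ has $d_2(\B)\ge L$. Let $L\ge1$. Let $\ell$ be the unit normal of $H$ pointing toward $\B$, and let $b$ be the label on the other side. Put $p=p(\ell,b)$, and let $\nu$ be the unit normal at $p$ pointing to the side labeled $b$. Choose $t$ so that
\[
\big\langle\ell,\ \B-(tp+\Lambda^L\nu)\big\rangle=-\Lambda^L .
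\]
For large $\Lambda$ we have $\frac12\Lambda^{L+1}\le t\le2\Lambda^{L+1}$. Round $tp+\Lambda^L\nu$ to an integer vector $\B''$, and put $\B'=\B-\B''$.

Since $|\B''|\le(2R+1)\Lambda^{L+1}$, the ball of radius $\Theta\Lambda^L$ about $\B'$ lies in the given ball about $\B$. The ball of the same radius about $\B''$ lies within distance $(\Theta+1)\Lambda^L+e_0<\rho t$ of $tp$. Each of $\B'$ and $\B''$ lies on the side of its hyperplane labeled $b$, at a distance within $e_0$ of $\Lambda^L$. So both are $(L-1)$-ready and won by $b$, who loses $\B$. This completes the induction.

If the first alternative of the theorem fails, apply Lemma \ref{lem:first} with $\delta_n=\Lambda^{L+1}$, where $L$ is the largest integer such that $\Lambda^{L+1}\le\sqrt n$. For large $n$ both districts are $L$-ready, and so $d_2(\B_n)\ge L+1$.
\end{proof}

\section{Instant Runoff Voting}\label{sec:irv}

IRV repeatedly eliminates the candidate with the fewest first-place votes among those remaining. In the event of ties, we let $f(\B)$ contain everyone who wins under some way of breaking them. For this method the hierarchy can be continued until the average district has a bounded number of voters.

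\begin{theorem}\label{thm:irv}
Consider IRV with $m\ge3$ candidates.
\begin{enumerate}
\item[(a)] If $\B_n/n\to x$ with $x$ generic, then either $d_2(\B_n)=0$ for all large $n$, or $d_2(\B_n)=\log_2n-O(1)$. The constant may depend on $x$.
\item[(b)] There are $\epsilon,c>0$, depending only on $m$, such that every election $\B$ with $n$ voters and $|\B-\frac n{m!}\one|\le\epsilon n$ realizes every word of length at most $\log_2n-c$.
\end{enumerate}
\end{theorem}

The hypothesis of (b) holds with probability tending to one under IC.

For a set $S$ of at least two candidates and $u\in S$, let $\tau_S(u)$ be the number of ballots which rank $u$ first within $S$. This tally extends linearly to $\R^{m!}$. A vector is \emph{even} if, for each $S$, all tallies $\tau_S(u)$ are equal. The vector $\one$ is even.

We regard an elimination order $\sigma$ as its set of $m-1$ steps $(S,u)$, where $u$ is eliminated when $S$ remains. Let $D_\sigma$ be the closed cone on which $\tau_S(u)\le\tau_S(u')$ for all $(S,u)\in\sigma$ and $u'\in S$. Let $\sigma^*$ be the order which eliminates the same $m-1$ candidates in reverse. Then $\sigma$ and $\sigma^*$ have the same winner. Since $m\ge3$, they have no step in common.

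\begin{lemma}[cf.\ Saari \cite{S89}]\label{lem:gadget}
For each pair $(S,u)$ there is an election $G_{S,u}$ with the following tallies. Within $S$, candidate $u$ leads every other candidate by $|S|$. Within every other set, all candidates tie. In particular, $G_{S,u}\in D_\sigma$ unless $(S,u)\in\sigma$.
\end{lemma}

\begin{proof}
Fix $u'\in S\setminus\{u\}$. For $U\supseteq\{u,u'\}$, take a ballot which lists the candidates outside $U$, then $u$, then $u'$, then the rest. Subtract the same ballot with $u$ and $u'$ exchanged, and call the difference $\eta_U$. If $\{u,u'\}\subseteq S'\subseteq U$, then its tallies within $S'$ are $1$ for $u$ and $-1$ for $u'$. All of its other tallies vanish. By inclusion--exclusion, the only nonzero tallies of
\[
\sum_{\{u,u'\}\subseteq U\subseteq S}(-1)^{|S\setminus U|}\eta_U
\]
are $\tau_S(u)=1$ and $\tau_S(u')=-1$. Sum over $u'$ and add a large multiple of $\one$.
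\end{proof}

\begin{lemma}\label{lem:words}
Let $T$ be a set of candidates, and for each $b\in T$ fix an elimination order $\sigma_b$ with winner $b$. Suppose that an election can be written as
\[
\B=p_1+\dots+p_j+h\one+w,\qquad\|w\|_1\le R,
\]
where each $p_i$ is a nonnegative real vector lying in $D_{\sigma_b}\cup D_{\sigma_b^*}$ for every $b\in T$. There is a constant $c_0=c_0(m,j,R)$ such that if $h\ge c_02^L$, then $\B$ realizes every word of length $L$ with letters in $T$.
\end{lemma}

\begin{proof}
Fix an integer $\kappa>R+2j\,m!$. A \emph{kit} consists of $2\kappa$ copies of every $G_{S,u}$, and so is even. Divide the ballots of $\B$ into the following blocks: the vectors $p_i$ rounded down, one kit for each of the $2^L-1$ districts to be divided, and a remainder. The remainder is nonnegative if $c_0$ is large. Each block is close to an \emph{ideal} vector. For a rounded $p_i$ this is $p_i$, for a kit it is the kit itself, and for the remainder it is the even vector obtained by subtracting all kits from $h\one$. The differences between the blocks and their ideal vectors have total $\ell_1$-norm less than $\kappa$.

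We distribute the blocks from the top level down. Consider a district whose two parts are to be won by $b$. We make the left part follow $\sigma=\sigma_b$ and the right part follow $\sigma^*$.
\begin{itemize}
\item The kit of this district is opened, and its members become separate blocks. All $2\kappa$ copies of $G_{S,u}$ go right if $(S,u)\in\sigma$, and all go left if $(S,u)\in\sigma^*$. Otherwise $\kappa$ copies go each way.
\item Each kit belonging to a lower district moves, unopened, toward that district.
\item Every other block goes left if its ideal vector lies in $D_\sigma$, and right otherwise. In the latter case the ideal vector lies in $D_{\sigma^*}$. For members of kits opened earlier, this follows from Lemma \ref{lem:gadget} and $\sigma\cap\sigma^*=\emptyset$.
\end{itemize}

Let $(S,u)\in\sigma$ and $u'\in S\setminus\{u\}$, and consider $\tau_S(u')-\tau_S(u)$ in the left part. The newly opened kit contributes at least $\kappa|S|$. The ideal vectors of all other blocks contribute nonnegative amounts, and the total error is less than $\kappa$. So the left part follows $\sigma$ without ties for elimination. Likewise the right part follows $\sigma^*$, and $b$ wins both.
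\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:irv}]
(a) If the first alternative fails, apply Lemma \ref{lem:first} with $\delta_n=e_0+1$. Let $b$ and $b'$ be the two labels at $y$. The district $\B'$ is won by $b$, and is within a bounded distance of a point $p=ny+o(n)$ on the hyperplane through $y$. This point lies in $D_{\sigma_b}\cap D_{\sigma_{b'}}$ for suitable orders with winners $b$ and $b'$. Its least entry $h$ is at least a positive constant times $n$. Apply Lemma \ref{lem:words} with $j=1$, $p_1=p-h\one$ and the word $b'bb'b\cdots$. This gives $d_2(\B')\ge\log_2n-O(1)$. The same argument applies to $\B''$, and $b$ loses $\B_n$.

(b) For each $(S,u)$, let $\lambda_{S,u}=(\tau_S(u)-\min_{u'\in S}\tau_S(u'))/|S|$, with the tallies computed in $\B$. Then $0\le\lambda_{S,u}=O(\epsilon n)$, and $\B-\sum\lambda_{S,u}G_{S,u}$ is even. For small $\epsilon$, the entries of this vector are at least $h=n/(2\,m!)$. Thus $\B$ is the sum of the vectors $\lambda_{S,u}G_{S,u}$, a nonnegative even vector, and $h\one$. Lemma \ref{lem:words} applies with $T$ the set of all candidates.
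\end{proof}

\section{Necessary and Sufficient Conditions for Three Candidates}\label{sec:three}

We now use IRV with candidates $A,B,C$ and the notation of \cite{MW25}. The entries $X_1,X_2,Y_1,Y_2,Z_1,Z_2$ of a profile correspond to the rankings $ABC$, $ACB$, $BAC$, $BCA$, $CAB$, $CBA$. The first-place totals are $X=X_1+X_2$, $Y=Y_1+Y_2$ and $Z=Z_1+Z_2$.

Each candidate $b$ wins under exactly two elimination orders, $\sigma$ and $\sigma^*$. Let $W_b$ be the set of nonnegative vectors in $D_\sigma\cup D_{\sigma^*}$. We say that $b$ \emph{can sweep} $x$ if $x\in W_b+W_b$. For a losing candidate and generic $x$, this is the limiting form of the paradox characterized in \cite{MW25}.

\begin{theorem}\label{thm:three}
Let $x$ be a generic three-candidate profile in which $C$ is eliminated first and $A$ wins, and let $\B_n/n\to x$.
\begin{enumerate}
\item[(a)] If a loser $b$ can sweep $x$, then $\B_n$ realizes every word in the letters $A$ and $b$ of length at most $\log_2n-O(1)$.
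\item[(b)] If both losers can sweep $x$ and
\begin{equation}\label{eq:extra}
(X+Z_1)-(Y+Z_2)<4Z-1,
\end{equation}
then $\B_n$ realizes every word in $A,B,C$ of length at most $\log_2n-O(1)$. Otherwise there is a fixed word which $\B_n$ fails to realize for all large $n$.
\item[(c)] The profiles which satisfy the conditions in (b), after renaming the candidates if necessary, fill $5/192$ of the simplex.
\end{enumerate}
\end{theorem}

The left side of \eqref{eq:extra} is the winner's margin in the final round. Uniform measure on the simplex is the limit of the impartial anonymous culture model. Under this measure, some loser can sweep with probability $191/768$ and both can with probability $31/768$ \cite{MW25}. By (a), almost every profile of the first kind allows the winner and a loser to alternate down the whole hierarchy. By (c), a fraction $20/31$ of the second kind allows every sequence of winners.

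\begin{proof}
We use linear coordinates $(\alpha,\beta,\gamma;p,q,r)$ on $\R^6$ defined by
\[
(X_1,X_2,Y_1,Y_2,Z_1,Z_2)=(\beta+p,\ \gamma-p,\ \alpha-q,\ \gamma+q,\ \alpha+r,\ \beta-r).
\]
Here $\alpha,\beta,\gamma$ are the amounts by which $A,B,C$ fall short of half of the first-place votes. The margins of $B$ over $C$, $C$ over $A$, and $A$ over $B$ are $2p$, $2q$ and $2r$. So a nonnegative vector lies in $W_A$ exactly when $\gamma=\max(\alpha,\beta,\gamma)$ and $r\ge0$, or $\beta=\max(\alpha,\beta,\gamma)$ and $q\le0$. In either case, nonnegativity gives the first line below. The other lines follow by cyclic symmetry.
\begin{equation}\label{eq:hull}
\begin{aligned}
W_A:&\quad r\ge-\beta,&&q\le\gamma,&&q-r\le\alpha,&&\alpha\le\beta+\gamma;\\
W_B:&\quad p\ge-\gamma,&&r\le\alpha,&&r-p\le\beta,&&\beta\le\gamma+\alpha;\\
W_C:&\quad q\ge-\alpha,&&p\le\beta,&&p-q\le\gamma,&&\gamma\le\alpha+\beta.
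\end{aligned}
\end{equation}
By linearity, each line also holds at any vector which that candidate can sweep. Inequality \eqref{eq:extra} reads $r<\alpha+\beta-\gamma$.

\smallskip
\emph{Sufficiency.} For a set $T$ of candidates, let $\Gamma_T$ be the convex cone generated by $\bigcap_{b\in T}W_b$. Let $T$ contain $A$ and at least one loser. Consider a nonnegative vector with $\gamma\ge\alpha,\beta$ and $r\ge0$ which satisfies the lines of \eqref{eq:hull} for the members of $T$. If $|T|=3$, assume also that $r\le\alpha+\beta-\gamma$. We claim that this vector lies in $\Gamma_T$.

The claim proves (a) and the first half of (b). Indeed, a generic $x$ satisfies the inequalities strictly, so they also hold at $\B_n-\epsilon n\one$ for some $\epsilon>0$ and all large $n$. By Carath\'eodory's theorem, this vector is a sum of at most six members of $\bigcap_{b\in T}W_b$. Lemma \ref{lem:words} then applies with $h=\epsilon n$.

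We prove the claim in three steps.

\emph{Step 1.} Let $|p|,|q|,|r|\le\mu$. Suppose that $q-r\le\mu$, that $r-p\le\mu$ if $B\in T$, and that $p-q\le\mu$ if $C\in T$. Then $(\mu,\mu,\mu;p,q,r)\in\Gamma_T$. To see this, we may take $\mu=1$. The constraints bound only variables and differences of variables, so the system is totally unimodular and its polytope has integer vertices. At an integer point, $q-r\le1$ implies $q\le0$ or $r\ge0$, so the point lies in $W_A$. The same reasoning applies to the other members of $T$.

\emph{Step 2.} Let $T=\{A,B\}$ and $\mu=\min(\alpha,\beta)$, so that $0\le r\le\mu$. We have
\begin{align*}
p&\in[r-\beta,\gamma]=[r-\mu,\mu]+[\mu-\beta,\gamma-\mu],\\
q&\in[-\gamma,\alpha]=[-\mu,\mu]+[\mu-\gamma,\alpha-\mu].
\end{align*}
Write $p=p_0+p_1$ and $q=q_0+q_1$ accordingly. The given vector equals
\[
(\mu,\mu,\mu;p_0,q_0,r)+(\alpha-\mu,\beta-\mu,\gamma-\mu;p_1,q_1,0).
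\]
Step 1 covers the first summand, and the second lies in $W_A\cap W_B$.

\emph{Step 3.} Let $C\in T$, and put
\begin{equation}\label{eq:mu}
\mu=\alpha+\beta-\gamma,\qquad\lambda=\gamma-\alpha,\qquad\lambda'=\gamma-\beta.
\end{equation}
These numbers are nonnegative. We have $|p|,r\le\beta=\mu+\lambda$ and $|q|\le\alpha=\mu+\lambda'$. Let $p_1$ be the point of $[-\lambda,\lambda]$ nearest to $p$, and let $q_1$ be the point of $[-\lambda',\lambda']$ nearest to $q$. Let $r_1=0$ if $B\in T$, and $r_1=\min(r,\lambda)$ otherwise. With $(p_0,q_0,r_0)=(p-p_1,q-q_1,r-r_1)$, the given vector equals
\[
(\mu,\mu,\mu;p_0,q_0,r_0)+(0,\lambda,\lambda;p_1,0,r_1)+(\lambda',0,\lambda';0,q_1,0).
\]
The third summand lies in $W_A\cap W_B\cap W_C$. The second lies in $W_A\cap W_C$, and also in $W_B$ when $r_1=0$. It remains to check the hypotheses of Step 1 for the first.

We have $|p_0|,|q_0|\le\mu$ and $0\le r_0\le\mu$, so $q_0-r_0\le\mu$. The bound $p_0-q_0\le\mu$ is immediate unless $p_0>0>q_0$. In that case $p_0-q_0=p-q-\lambda-\lambda'\le\gamma-\lambda-\lambda'=\mu$. If $B\in T$, the bound $r_0-p_0\le\mu$ is immediate unless $p_0<0$. In that case $r_0-p_0=r-p-\lambda\le\beta-\lambda=\mu$. This proves the claim.

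\smallskip
\emph{Necessity.} If a loser $b$ cannot sweep $x$, then for large $n$ the election $\B_n$ does not realize the one-letter word $b$, because $W_b+W_b$ is a closed cone. By genericity, the remaining case is $\phi(x)>0$, where $\phi=r-(\alpha+\beta-\gamma)$.

We have $\phi\le0$ on $W_A\cap W_B\cap W_C$. Indeed, $r\le\min(\alpha,\beta)$ there, by \eqref{eq:hull} and nonnegativity, and membership in $W_C$ forces $\gamma\le\max(\alpha,\beta)$. Let $\psi(y)$ be the sum of the distances from $y$ to $W_A$, $W_B$ and $W_C$. By compactness there is a constant $\Lambda$ such that $\phi\le\phi(x)/3+\Lambda\psi$ on the whole simplex.

We finish with a martingale argument in the spirit of Aumann and Hart \cite{AH86}. Suppose that $\B_n$ realizes the word $(ABC)^j$. Choose a voter uniformly at random, and let $y_t$ be the profile of her district at level $t$. This is a martingale starting at $\B_n/n$, so $\sum_t\mathbb E|y_{t+1}-y_t|^2\le1$. Hence for one of the $j$ copies of $ABC$, occupying levels $t,t+1,t+2$ say, both increments have expected norm at most $j^{-1/2}$. Since $y_t\in W_A$, $y_{t+1}\in W_B$ and $y_{t+2}\in W_C$, we get $\mathbb E\psi(y_t)\le3j^{-1/2}$. Therefore
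\[
\phi(\B_n/n)=\mathbb E\phi(y_t)\le\phi(x)/3+3\Lambda j^{-1/2}.
\]
For a sufficiently large fixed $j$, this fails for all large $n$.

\smallskip
\emph{Volume.} Every candidate can sweep a member of $\Gamma_{\{A,B,C\}}$, as one sees by grouping its summands according to elimination order. So, up to a null set, the cone over the profiles in (b) is exactly the one described in the claim with $|T|=3$. In the variables \eqref{eq:mu} it is given by $\mu,\lambda,\lambda'\ge0$ and
\[
0\le r\le\mu,\qquad r-\beta\le p\le\beta,\qquad|q|\le\alpha,\qquad p-q\le\gamma .
\]
For fixed $r$, the admissible $(p,q)$ form a rectangle with a corner of area $\mu^2/2$ removed. The admissible $(p,q,r)$ therefore have volume
\[
F=\int_0^\mu\Big(2\alpha(2\beta-r)-\frac{\mu^2}2\Big)dr=\tfrac52\mu^3+4\mu^2\lambda+3\mu^2\lambda'+4\mu\lambda\lambda'.
\]
A uniform profile is obtained by normalizing six independent exponential variables of mean $2$. Their joint density is $2^{-6}e^{-(\alpha+\beta+\gamma)}$. We have $\alpha+\beta+\gamma=3\mu+2\lambda+2\lambda'$, and the map from $(\mu,\lambda,\lambda',p,q,r)$ to the six ballot counts has Jacobian $2$. Counting the six ways to name the candidates, the probability is
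\[
6\cdot2^{-5}\int_{\R_+^3}Fe^{-3\mu-2\lambda-2\lambda'}\,d\mu\,d\lambda\,d\lambda'=\frac6{32}\cdot\frac5{36}=\frac5{192}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

Corollary \ref{cor:young} uses both neutrality and the requirement that the hyperplanes contain $\one$. The following examples show that neither can be dropped.

\begin{example}
Elect the Condorcet winner if there is one, and a fixed candidate $d$ otherwise. This method is not neutral. If a candidate other than $d$ wins every district, then that candidate is the Condorcet winner of the whole election. So the districts in any paradox are won by $d$, and an election won by $d$ has no paradox. The depth never exceeds $1$, although the method is not a scoring rule.
\end{example}

\begin{example}
Elect a candidate with a majority of the first-place votes if there is one, and the Borda winner otherwise. This method is neutral, but the hyperplanes which define a majority do not contain $\one$. If $b$ wins every district and no district has a majority candidate, then $b$ wins the whole election. So every paradox involves a district with a majority candidate. That district has no paradox, because the same candidate has a majority in some part of any partition of it. Again the depth never exceeds $1$, and the method is not a scoring rule.
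\end{example}

As in the theoretical results of \cite{MW25}, our districts are arbitrary sets of ballots. They may differ greatly in size and need not correspond to geography. The theorems describe what is possible for a given set of ballots, and do not predict how often nested paradoxes will appear across existing precincts and counties.

\section{Conclusion}\label{sec:conclusion}

For regular methods, there is essentially nothing between consistency and paradoxes of logarithmic depth. This holds for the method as a whole, and also for almost every individual election under IC. For IRV, a generic large election which demonstrates the two-district paradox does so at all but a bounded number of the levels that its size permits.

Several questions remain. For methods with a score guarantee, such as those of Kemeny and Nanson, we have treated only close elections, and we have allowed more than two districts in a division. We do not know whether Corollary \ref{cor:young} holds with $d_2$ in place of $d_\infty$. It would also be useful to know which depths are possible when the districts of each level must have equal populations, and to extend Theorem \ref{thm:three} to the partial ballots found in real elections.

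\begin{thebibliography}{99}

\bibitem{AH86} R. Aumann \& S. Hart. (1986). Bi-convexity and bi-martingales. \emph{Israel Journal of Mathematics} \textbf{54}: 159--180.

\bibitem{BDP25} F. Brandt, C. Dong, \& D. Peters. (2025). Condorcet-consistent choice among three candidates. \emph{Games and Economic Behavior} \textbf{153}: 113--130.

\bibitem{CMMS10} S. Courtin, B. Mbih, I. Moyouwou, \& T. Senn\'e. (2010). The reinforcement axiom under sequential positional rules. \emph{Social Choice and Welfare} \textbf{35}: 473--500.

\bibitem{FHP22} B. Flanigan, D. Halpern, \& A. Psomas. (2022). Smoothed analysis of social choice, revisited. arXiv:2206.14684.

\bibitem{MW25} D. McCune \& J. Wilson. (2025). Instant runoff voting and the reinforcement paradox. arXiv:2502.05185.

\bibitem{M53} D. McGarvey. (1953). A theorem on the construction of voting paradoxes. \emph{Econometrica} \textbf{21}: 608--610.

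\bibitem{MPR13} E. Mossel, A. Procaccia, \& M. R\'acz. (2013). A smooth transition from powerlessness to absolute power. \emph{Journal of Artificial Intelligence Research} \textbf{48}: 923--951.

\bibitem{P14} J. Pearl. (2014). Comment: Understanding Simpson's paradox. \emph{The American Statistician} \textbf{68}: 8--13.

\bibitem{PT14} F. Plassmann \& T.N. Tideman. (2014). How frequently do different voting rules encounter voting paradoxes in three-candidate elections? \emph{Social Choice and Welfare} \textbf{42}: 31--75.

\bibitem{S89} D. Saari. (1989). A dictionary for voting paradoxes. \emph{Journal of Economic Theory} \textbf{48}: 443--475.

\bibitem{S90} D. Saari. (1990). Consistency of decision processes. \emph{Annals of Operations Research} \textbf{23}: 103--137.

\bibitem{S73} J.H. Smith. (1973). Aggregation of preferences with variable electorate. \emph{Econometrica} \textbf{41}: 1027--1041.

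\bibitem{TUK22} K. Tomlinson, J. Ugander, \& J. Kleinberg. (2022). Ballot length in instant runoff voting. arXiv:2207.08958.

\bibitem{XC09} L. Xia \& V. Conitzer. (2009). Finite local consistency characterizes generalized scoring rules. In \emph{Proceedings of IJCAI 2009}.

\bibitem{Y75} H.P. Young. (1975). Social choice scoring functions. \emph{SIAM Journal on Applied Mathematics} \textbf{28}: 824--838.

\bibitem{YL78} H.P. Young \& A. Levenglick. (1978). A consistent extension of Condorcet's election principle. \emph{SIAM Journal on Applied Mathematics} \textbf{35}: 285--300.

\end{thebibliography}
\end{document}
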